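\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{Tight FPT Approximation Algorithms for\\ Colorful Sum of Radii with Many Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the colorful sum of radii problem, $n$ points of a metric space are divided into $\omega$ classes, and $k$ balls of minimum total radius must cover all but $m_i$ points of class $i$. Liu, Gutin, Xu and Zhang gave a $(7+\eps)$-approximation in time $O(n^{\omega^2}((k+m)\log(k/\eps))^k)$, where $m=\sum_i m_i$. Recent approximation schemes for sum of radii improve the ratio for constant $\omega$, but leave $\omega$ in the exponent of $n$. We remove it. Our main result is a randomized $(2+\eps)$-approximation in time $f(\omega,\eps)\,n^{O(1)}$, hence polynomial in both $k$ and $m$. It violates no outlier bound and opens at most $\min\{2k,(1+\eps)k+\omega\}$ centers. Extra centers are unavoidable in this running time unless $\mathrm{FPT}=\mathrm{W}[1]$. Without extra centers, we give a deterministic $(2+\eps)$-approximation in time $\binom{k+m}{k}O(1/\eps)^k n^{O(1)}$ for any number of classes. Under the Parameterized Inapproximability Hypothesis, the ratio $2$ is optimal in both results, and so is the factor $2$ in the number of centers.
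\end{abstract}

\section{Introduction}
Center-based clustering problems ask for $k$ centers that represent a set of points well. In $k$-center, only the largest cluster radius is paid for. In the sum of radii problem every radius is paid for, so a good solution may combine clusters of very different sizes.

Sum of radii is NP-hard and has a quasi-polynomial time approximation scheme, as shown by Gibson et al.~\cite{gibson}. Primal-dual methods gave the ratios $3.504$~\cite{cp} and $3+\eps$~\cite{buchem}, and Chen et al.~\cite{chen} obtained $2+\eps$ in FPT (fixed-parameter tractable) time with parameter $k$. Grandoni, Gupta and Yadav recently found a parameterized approximation scheme~\cite{ggy1} and then a polynomial-time one~\cite{ggy2}. Feng et al.~\cite{feng} gave a deterministic scheme that allows outliers and runs in time $n^{O(\log(1/\eps))}$. Gadekar~\cite{gad2} showed that the exponent must depend on $\eps$ unless $\mathrm{FPT}=\mathrm{W}[2]$.

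A single outlier budget may be spent entirely on one group of the population. Colorful clustering, introduced by Bandyapadhyay et al.~\cite{bipv}, prevents this by giving each of $\omega$ classes its own budget. For colorful $k$-center they obtained ratio $2$ in polynomial time with $k+\omega-1$ centers. With $k$ centers, Anegg et al.~\cite{anegg} and Jia et al.~\cite{jia} obtained ratios $4$ and $3$ for constant $\omega$, and no finite ratio is possible in polynomial time for unbounded $\omega$ unless $\mathrm P=\mathrm{NP}$~\cite{anegg}. A different model, in which the centers are colored and there is one outlier budget, is studied in~\cite{gad1}.

For colorful sum of radii, Chekuri et al.~\cite{chekuri} gave an $O(\log\omega)$-approximation in a model with opening costs in place of a bound on the number of centers. Liu et al.~\cite{liu} gave a $(2+\eps)$-approximation whose running time contains the factor $(k+m)^{k+m}$, where $m$ is the total number of outliers. Their main theorem is a $(7+\eps)$-approximation in time $O(n^{\omega^2}((k+m)\log(k/\eps))^k)$. For constant $\omega$ this ratio is now superseded: giving the tables of Feng et al.\ one counter per class yields ratio $1+\eps$ at the price of a factor $n^{O(\omega)}$. We regard that extension as known. Since $m$ may be linear in $n$, none of these constant-factor algorithms is FPT in $\omega$, or even in $k$ and $\omega$ together.

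\paragraph{Our contributions}
We determine the ratio that can be achieved once $\omega$ is taken out of the exponent of $n$.

Our main result (Theorem~\ref{thm:main}) is a $(2+\eps)$-approximation in time $f(\omega,\eps)\,n^{O(1)}$. It respects every outlier bound and opens at most $\min\{2k,(1+\eps)k+\omega\}$ centers. If $k$ is also a parameter, $k+\min\{k,\omega\}$ centers suffice. This is a bicriteria guarantee, and necessarily so: with $k$ centers, every constant ratio is W[1]-hard for the parameter $k+\omega$. With a uniform opening cost in place of the bound $k$, it gives a true $(2+\eps)$-approximation.

If no constraint may be relaxed, we improve the ratio in the main theorem of~\cite{liu} to $2+\eps$ and replace its factor $n^{\omega^2}$ by a fixed polynomial (Theorem~\ref{thm:exact}). This algorithm is a simple refinement of the first algorithm of~\cite{liu}. Under the Parameterized Inapproximability Hypothesis, we show that the ratio $2$ is optimal in both theorems, and that $2k$ cannot be replaced by a smaller multiple of $k$ (Theorem~\ref{thm:lower}).

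On the way, we obtain ratio $1+\eps$ with $k$ centers and $(1+\delta)m_i$ outliers per class, in time FPT in $\omega$ (Theorem~\ref{thm:relaxed}). This step rests on the random partitions of Feng et al.~\cite{feng}. The main new algorithmic ingredient is the passage from approximate to exact outlier bounds in Section~\ref{sec:main}.

\section{Preliminaries}
An instance consists of a metric space $(P,d)$ with $n\ge2$ points, a partition $P=P_1\cup\dots\cup P_\omega$, an integer $k\in[n]$, and outlier bounds $m_i\le|P_i|$ with sum $m$. A ball $B=B(c,r)=\{p\in P:d(c,p)\le r\}$ has center $c_B=c\in P$ and radius $r_B=r$. It is a \emph{candidate} if $r=d(c,p)$ for some $p\in P$; there are at most $n^2$ candidates. For a family $\cB$ of balls, possibly with repetitions, $\cov(\cB)$ is its union and $\cost(\cB)$ is the sum of its radii. The family is \emph{valid} if $|P_i\setminus\cov(\cB)|\le m_i$ for all $i$. Assigning each covered point to a ball containing it gives a clustering of no greater cost.

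Throughout, $\OPT$ is the minimum cost of a valid family of at most $k$ balls, also when an algorithm opens more. We fix an optimal family of candidates $B_1^*,\dots,B_k^*$ with radii $r_1^*\ge\dots\ge r_k^*$, padded with balls of radius zero if necessary, and put $r_j^*=0$ for $j>k$. The case $\OPT=0$ occurs exactly when $n-m\le k$ and is trivial, so we assume $\OPT>0$. Logarithms are binary unless written $\ln$. We absorb powers of logarithms into FPT running times using
\begin{equation}\label{eq:log}
(\ln x)^y\le y^y x\qquad(x,y\ge1),
\end{equation}
which follows from $\ln x\le y\,x^{1/y}$.

\begin{lemma}\label{lem:guess}
In polynomial time one can list values among which is some $\Gamma\in[\OPT,2\,\OPT]$.
\end{lemma}
\begin{proof}
The radius $r_1^*$ is a distance in $P$, and $r_1^*\le\OPT\le kr_1^*$. List $2^e d(p,p')$ for all $p\ne p'$ and all integers $0\le e\le\lceil\log k\rceil$.
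\end{proof}

Our algorithms try every listed value and return the cheapest family that meets the required constraints. We therefore assume that $\Gamma$ is known.

\section{$(2+\eps)$-approximation with time exponential in $k$}\label{sec:exact}
A ball of radius $2r_j^*$ around any point of $B_j^*$ contains $B_j^*$. This is the basis of the algorithms in~\cite{chen,liu}. To make it efficient with outliers, we let an outlier cause only a binary decision.

\begin{theorem}\label{thm:exact}
For $\eps\in(0,1]$ and any number of classes, a valid family of at most $k$ balls and cost at most $(2+\eps)\OPT$ can be computed deterministically in time $\binom{k+m}{k}\,O(1/\eps)^k\,n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $u=\eps\Gamma/(4k)$ and $T=\lfloor4k/\eps\rfloor+k$. While some point is neither covered nor marked, take the first such point $p$ and branch: either mark $p$, or open $B(p,2au)$ for an integer $a\ge0$. A branch may mark at most $m$ points and open at most $k$ balls, and its values $a$ must sum to at most $T$. Return the cheapest valid family found.

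Consider the branch that marks $p$ if the optimum does not cover it, and otherwise uses $a=\lceil r_j^*/u\rceil$ for some $B_j^*\ni p$. The opened ball contains $B_j^*$, so no index $j$ is used twice, and the branch respects all three limits. It covers every point that the optimum covers, so it is valid. Its cost is at most $2(\OPT+ku)\le(2+\eps)\OPT$.

There are at most $(k+1)(m+1)\binom{k+m}{k}$ sequences of marks and openings. Each has at most $\binom{T+k}{k}=O(1/\eps)^k$ choices of radii.
\end{proof}

For fixed $\eps$, the running time is at most $(k+m)^k n^{O(1)}$.

\section{$(1+\eps)$-approximation with relaxed outlier bounds}\label{sec:relaxed}
In this section we allow a small relative error in the number of outliers.

\begin{theorem}\label{thm:relaxed}
For $\eps,\delta\in(0,1/2]$ there is a randomized algorithm with running time $(\omega/\delta)^{O(\omega)}n^{O(\log(1/\eps))}$ that, with probability at least $1/2$, returns at most $k$ balls of cost at most $(1+\eps)\OPT$ leaving at most $(1+\delta)m_i$ points of each $P_i$ uncovered.
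\end{theorem}

We prove a stronger statement, which is all that Section~\ref{sec:main} needs from this section.

\begin{lemma}\label{lem:dp}
Given $G_1,\dots,G_g\subseteq P$, $\Gamma>0$, $\sigma,\eps\in(0,1]$ and $\delta\in(0,1/2]$, one can compute a random list of ball families in time $(g/\delta)^{O(g)}\eps^{-O(1)}n^{O(\log(2/\sigma))}$ with the following property. For every fixed family $\cT$ with $\cost(\cT)\le\Gamma$, with probability at least $1/2$ the list contains a family $\cS$ with $|\cS|\le|\cT|$, $\cost(\cS)\le(1+\sigma)\cost(\cT)+\eps\Gamma$, and, for all $i$,
\[
|G_i\setminus\cov(\cS)|\le(1+\delta)|G_i\setminus\cov(\cT)|,\qquad
|G_i\cap\cov(\cS)|\ge(1-\delta)|G_i\cap\cov(\cT)|.
\]
\end{lemma}

Theorem~\ref{thm:relaxed} is the case where $G_i=P_i$, $\cT$ is the optimum, and both cost parameters equal $\eps/3$.

The geometric ideas in the proof are due to Feng et al.~\cite{feng}, building on~\cite{gibson,ggy2}. They are the use of densest pivots and independent copies, the charging of cuts to reached balls, the protection of balls near earlier cuts, and the enlargement of shared balls. Their theorem concerns an optimum for one outlier budget, whereas we need an arbitrary family $\cT$, so we give a full proof. We use exponentially distributed radii, as in~\cite{bartal}, and trim the tables as is standard for approximate Pareto sets~\cite{py}.

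Within this section, replace $d$ by $\min\{d,4\Gamma\}$. This changes no ball of radius below $4\Gamma$, so it affects neither $\cT$ nor the promised $\cS$. Among the families of at most $|\cT|$ candidates covering $\cov(\cT)$, let $\cO$ be a cheapest one, with the fewest balls in case of ties. Then $|\cO|\le n$, $\cost(\cO)\le\cost(\cT)$, and
\begin{equation}\label{eq:sparse}
\sum_{B\in\cO,\ B\subseteq B(z,R)}r_B\le R\qquad\text{for all }z\in P,\ R\ge0,
\end{equation}
since otherwise one cheaper ball could replace those in the sum. The family $\cO$ is used only in the analysis.

\subsection{Random partitions}
Let $E=\lceil\log(4n/\eps)\rceil$ and $u=4\Gamma\,2^{-E}\le\eps\Gamma/n$. We build a tree whose nodes are tuples $(X,z,D,j)$ with $\emptyset\ne X\subseteq B(z,D)$. We call $D$ the \emph{scale} and $j$ the \emph{phase}. The root is $(P,z,4\Gamma,0)$ for an arbitrary $z$, and the nodes of scale $u$ are the leaves.

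At any other node, put $N=N_j=2^{2^j}$ and $\lambda=16\ln(2N)/D$. An \emph{attempt} starts from $Y=X$ and performs the following step $N$ times, or until $Y$ is empty.
\begin{quote}
Choose $p\in P$ maximizing $|Y\cap B(p,D/4)|$. Draw $\xi$ from the exponential distribution of rate $\lambda$, and let $R=\min\{D/4+\xi,D/2\}$. Remove the \emph{piece} $Y\cap B(p,R)$ from $Y$.
\end{quote}
The \emph{parts} of the attempt are its pieces and the final $Y$, if nonempty. A piece $X'$ with pivot $p$ gives the child $(X',p,D/2,0)$, and a nonempty final $Y$ gives the child $(Y,z,D,j+1)$. The node makes $4(2N)^{32}$ independent attempts and has $N+1$ copies of each resulting child, with independent subtrees.\footnote{We assume exact sampling. A step has at most $n$ outcomes, so one may instead use rational probabilities that are at least $1-\frac1{2n}$ times the true ones and double the number of attempts.}

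\begin{lemma}\label{lem:size}
The tree has depth $O(\log^2(n/\eps))$ and $(n/\eps)^{O(1)}$ nodes.
\end{lemma}
\begin{proof}
Pieces are nonempty, so phase $j+1$ occurs only if $N_j<n$. This bounds the depth. A node of phase $j$ has at most $N_j^{70}$ children, so the degrees in phases $0,\dots,j$ have product at most $N_j^{140}$.

Fix a path from the root to a leaf. Let $x_e$ be the size of its phase-$0$ set at scale $D=4\Gamma\,2^{-e}$, and put $x_{E+1}=1$. Suppose that the path leaves this scale from a node of phase $j\ge1$ with set $X$. Some ball of radius $D/4$ contains at least $x_{e+2}$ points of $X$. By the choice of pivots, each of the $N_{j-1}$ pieces removed in phase $j-1$ had at least that many points. Hence $N_{j-1}\le x_e/x_{e+2}$. As $N_j=N_{j-1}^2$, we get $N_j\le2(x_e/x_{e+2})^2$, which also holds for $j=0$.

The product of all degrees on the path is therefore at most $(2^En^4)^{140}$. A uniformly random descent reaches each leaf with probability at least the inverse of this number, which thus bounds the number of leaves.
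\end{proof}

A ball of $\cO$ is \emph{inner} for a set $X$ if it is contained in $X$. It \emph{crosses} $X$ if it meets $X$ and is not inner. In a step, the radius $R$ \emph{reaches} $B\in\cO$ if $B\subseteq Y$ and $B$ meets $B(p,R)$. It \emph{cuts} $B$ if moreover $B\not\subseteq B(p,R)$. Let $W(R)$ be the total radius of the reached balls. An inner ball of $X$ is cut during an attempt exactly when it lies in no single part.

Put $\kappa=2^{10}$, $\alpha=2^{-23}$ and $h_0=24\kappa$. At a node of scale $D$, let $X^\circ$ be the set of its phase-$0$ ancestor of the same scale, possibly the node itself. A ball $B\in\cO$ is \emph{protected} if $r_B\le\alpha D$ and some $A\in\cO$ crossing $X^\circ$ has $r_A\le\alpha D$ and $d(c_A,c_B)\le4\alpha D$. A radius $R\in[D/4,D/2]$ is \emph{good} if it cuts at most $\kappa W(R)/D$ balls, none of them protected, and \emph{bad} otherwise. An attempt is good if all its radii are good. A node is \emph{regular} if all attempts on the path to it are good.

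\begin{lemma}\label{lem:cross}
The attempts on the path to a regular node $(X,z,D,j)$ cut at most $\kappa$ balls at each scale. At most $h_0$ balls of radius at most $D$ cross $X$, and at most $5\lceil\log(2/\sigma)\rceil$ balls with radius in $(D,2D/\sigma)$ cross $X$.
\end{lemma}
\begin{proof}
At a scale $D'$, each ball is reached at most once along the path, and all reached balls lie in one ball of radius $D'$. By~\eqref{eq:sparse} the values $W(R)$ sum to at most $D'$, which proves the first claim.

Every ball crossing $X$ was cut by an attempt on the path. Suppose that $A$ and $B$ cross $X$, have radii at most $D$, and were cut at scales $D_A>D_B\ge D/\alpha$. Then $A$ crosses the phase-$0$ set of scale $D_B$, both radii are at most $\alpha D_B$, and $d(c_A,c_B)\le4D\le4\alpha D_B$. So $B$ was protected when it was cut, a contradiction. Thus such balls come from at most one scale $\ge D/\alpha$ and from the $23$ scales in $[D,D/\alpha)$. There are at most $24\kappa$ of them.

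Finally, for $r\ge D$, the crossing balls with radius in $(r,2r]$ lie in $B(z,5r)$. By~\eqref{eq:sparse} there are at most five.
\end{proof}

A node \emph{succeeds} if it is a leaf, or if it has a good attempt in which every part has a copy that succeeds.

\begin{lemma}\label{lem:succeed}
The root succeeds with probability at least $1/2$.
\end{lemma}
\begin{proof}
Consider a step at a regular node. Every bad radius cuts some ball. The radii that cut a given $B$ form an interval of length at most $2r_B$, and all larger radii reach $B$. Hence
\begin{equation}\label{eq:bad}
\text{the bad radii in $[D/4,R]$ have measure at most $2W(R)$.}
\end{equation}
Each bad radius is of one of three kinds.
\begin{itemize}
\item It has $W(R)\le D/32$. These have measure at most $D/16$, by~\eqref{eq:bad} and the monotonicity of $W$.
\item It cuts more than $\kappa/32=32$ balls. These have measure at most $D/16$, since by~\eqref{eq:sparse} the cutting intervals have total length at most $2D$.
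\item It cuts a protected ball. By Lemma~\ref{lem:cross}, each protected ball lies in one of at most $h_0$ balls of radius $5\alpha D$. These radii have measure at most $10\alpha h_0D\le D/16$.
\end{itemize}
So the good radii have measure at least $D/16$.

Let $\Phi$ be the total radius of the inner balls of the current $Y$, and let $\pi=1-\frac1{2N}=1-e^{-\lambda D/16}$. We claim that the next $\ell$ steps, or as many of them as occur, are all good with probability at least $\pi^\ell e^{-2\lambda\Phi}$. This is trivial if $\ell=0$ or $Y=\emptyset$. Otherwise let $\nu(R)$ be the measure of the good radii in $[D/4,R]$, so that $R-D/4\le\nu(R)+2W(R)$ by~\eqref{eq:bad}. The step reduces $\Phi$ by $W(R)$. By induction, the probability is at least
\[
\int_{\text{good}}\lambda e^{-\lambda(R-D/4)}\,\pi^{\ell-1}e^{-2\lambda(\Phi-W(R))}\,dR
\ \ge\ \pi^{\ell-1}e^{-2\lambda\Phi}\int_{\text{good}}\lambda e^{-\lambda\nu(R)}\,dR
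\ \ge\ \pi^{\ell}e^{-2\lambda\Phi}.
\]
Since $\Phi\le D$, an attempt is good with probability at least $\frac12(2N)^{-32}$.

We now show, by induction from the leaves, that a regular node succeeds with probability at least $1/2$ conditioned on the path to it. Given a good attempt, all its parts have a succeeding copy with probability at least $1-(N+1)2^{-(N+1)}\ge1/2$. So each attempt makes the node succeed with probability at least $\frac14(2N)^{-32}$. All attempts fail with probability at most $1/e$.
\end{proof}

\subsection{Dynamic program}
\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Let $h=h_0+5\lceil\log(2/\sigma)\rceil+\kappa$. For a family $H$, let $H^+$ be obtained by multiplying all radii by $1+\sigma$. We keep a table for each node $(X,z,D,j)$ and each set $H$ of at most $h$ candidates. Its entries are pairs $(\cS,Z)$ with $|\cS|\le n$ and $Z\subseteq X\cap\cov(\cS\cup H^+)$. They arise in three ways.
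\begin{enumerate}
\item[(a)] Take $\cS=\emptyset$ and $Z=X\cap\cov(H^+)$.
\item[(b)] At a leaf, take $\cS=\{B(z,u)\}$ and $Z=X$.
\item[(c)] Choose an attempt and a set $C$ of at most $\kappa$ candidates. For each part $X'$, let $H'$ consist of the balls of $H\cup C$ meeting $X'$, and require $|H'|\le h$. Choose an entry for $H'$ at some copy of $X'$. Unite the chosen entries over all parts and add $C^+$ to $\cS$.
\end{enumerate}
The output is the list of families in the root table for $H=\emptyset$.

Suppose that the root succeeds, and for now keep all entries. We descend through regular succeeding nodes, always with $H$ equal to the set of balls crossing $X$. If a ball of $H$ has radius at least $2D/\sigma$, its enlargement contains $X$, and we use (a). Otherwise, at a leaf we use (b) if $X$ has an inner ball and (a) if not. In the remaining case $|H|\le h-\kappa$ by Lemma~\ref{lem:cross}. We use (c) with the attempt that makes the node succeed, taking for $C$ the at most $\kappa$ balls it cuts. Each $H'$ is then exactly the set of balls crossing $X'$.

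Each opened ball is charged to a different $B\in\cO$, namely a cut ball or an inner ball of a leaf, and has radius at most $(1+\sigma)r_B+u$. This gives a root entry $(\cS^*,Z^*)$ with
\[
|\cS^*|\le|\cO|,\qquad \cost(\cS^*)\le(1+\sigma)\cost(\cT)+\eps\Gamma,\qquad Z^*\supseteq\cov(\cO)\supseteq\cov(\cT).
\]

It remains to trim the tables. The \emph{counters} of an entry are the $2g$ numbers $|G_i\cap Z|$ and $|G_i\cap(X\setminus Z)|$. Group their values into the buckets $\{0\}$ and $[(1+\delta')^e,(1+\delta')^{e+1})$, $e\ge0$. Among entries with the same $|\cS|$ and the same buckets, keep only a cheapest one. In (c), unite the parts along a balanced binary tree and trim after each union, with counters taken over the parts united so far.

By Lemma~\ref{lem:size}, trimming operations are nested to depth $\Delta=O(\log^3(n/\eps))$. Counters are nonnegative and add over disjoint parts. By induction, the root therefore retains an entry with $|\cS^*|$ balls and cost at most $\cost(\cS^*)$ whose counters are within a factor $(1+\delta')^\Delta$ of those of $(\cS^*,Z^*)$. For $\delta'=\delta/(2\Delta)$ this factor is at most $1+\delta$. Since $Z\subseteq\cov(\cS)$ at the root, both inequalities of the lemma follow.

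A trimmed table has at most $n(\log(n/\eps)/\delta)^{O(g)}$ entries, and there are $n^{O(h)}$ choices of $H$ and $C$. The running time follows from Lemma~\ref{lem:size} and~\eqref{eq:log}.
\end{proof}

\section{$(2+\eps)$-approximation with time exponential only in $\omega$}\label{sec:main}
We now meet all outlier bounds, with a running time that is polynomial in $k$ and $m$. This is our main theorem.

\begin{theorem}\label{thm:main}
For $\eps,\delta\in(0,1/2]$ there is a randomized algorithm with running time
\[
(\omega/\delta)^{\omega^2\,2^{O(1/\eps)}}\;n^{O(1)}
\]
that, with probability at least $1/2$, returns a valid family of at most $\min\{2k,\ k+\omega+\lfloor\delta k\rfloor\}$ balls and cost at most $(2+\eps)\OPT$. The exponent of $n$ is an absolute constant.
\end{theorem}

The choice $\delta=\eps$ gives the result stated in the abstract. The choice $\delta=1/(k+1)$ gives at most $k+\min\{k,\omega\}$ balls. Running the algorithm for every $k$ and using the bound $2k$ gives the following.

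\begin{corollary}\label{cor:open}
For any opening cost $\phi\ge0$, the minimum of $\cost(\cB)+\phi|\cB|$ over valid families $\cB$ has a randomized $(2+\eps)$-approximation in time $f(\omega,\eps)\,n^{O(1)}$.
\end{corollary}

Section~\ref{sub:bridge} shows how to repair the error of Lemma~\ref{lem:dp} when the target family consists of small balls. Section~\ref{sub:alg} gives the algorithm, which first disposes of the big optimal balls, and Section~\ref{sub:ana} analyzes it. We may assume $\delta\le\eps$. We prove the ratio $2+14\eps$; rescaling $\eps$ then gives the theorem.

\subsection{Bridging relaxed and exact outlier bounds}\label{sub:bridge}
There is an integer $q\in[2\omega,\,2\omega e^{1/\eps}]$ with $q\,r_{q+1}^*\le\eps\,\OPT$. Otherwise, summing $r_{q+1}^*>\eps\,\OPT/q$ over this range would give more than $\OPT$. We try all values of $q$, so assume that it is known, and put
\[
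s=\eps\Gamma/q,\qquad q'=\min\{k,q\},\qquad L=16\log n+8.
\]
We call $B_1^*,\dots,B_{q'}^*$ the \emph{big} optimal balls. A candidate is \emph{small} if its radius is at most $s$. Every $B_j^*$ with $j>q'$ is small.

Give each ball the \emph{weight} $w(B)=r_B/\Gamma+1/k$. A family of total weight $x$ has at most $xk$ balls and cost at most $x\Gamma$. The optimum has weight at most $2$, and so does each small ball.

The next lemma finds a \emph{core} $K$ of a given set. The core can be covered with logarithmic weight, and a family of small balls of weight at most $3$ gains no more outside the core than it misses inside.

\begin{lemma}\label{lem:core}
Given $Y\subseteq P$, a polynomial-time procedure \textsc{Core}$(Y)$ finds a family $\cF$ of small balls with $w(\cF)\le L$ such that $K=Y\cap\cov(\cF)$ satisfies
\[
|(Y\setminus K)\cap\cov(\cT)|\le|K\setminus\cov(\cT)|
\]
for every family $\cT$ of small balls with $w(\cT)\le3$.
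\end{lemma}
\begin{proof}
The \emph{density} of a small ball is the number of still uncovered points of $Y$ in it, divided by its weight. We work in rounds. A round repeatedly adds a densest small ball to $\cF$, until it has added weight at least $6$ or $Y$ is covered. So it adds weight at most $8$. Let $\theta_t$ be the maximum density after round $t$, and $\theta_0$ the initial one. Stop after round $t$ if $Y$ is covered or $\theta_t\ge\theta_{t-1}/2$. While $Y$ is not covered, the maximum density lies in $[1,n^2]$. Hence there are at most $2\log n+1$ rounds, and $w(\cF)\le L$.

If $K=Y$, there is nothing more to prove. Otherwise let $K'$ be the set of points newly covered in the last round $t$. Densities never increase, so $|K'|\ge6\theta_t\ge3\theta_{t-1}$. The set $K'\cup(Y\setminus K)$ was uncovered before that round, so $\cT$ covers at most $3\theta_{t-1}\le|K'|$ of its points. Thus $|(Y\setminus K)\cap\cov(\cT)|\le|K'\setminus\cov(\cT)|$.
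\end{proof}

Apply Lemma~\ref{lem:dp} to such a family $\cT$, counting missed points in $K$ and covered points in $Y\setminus K$. Both errors are then small fractions of $|K\setminus\cov(\cT)|$. An error of this size is cheap to repair.

\begin{lemma}\label{lem:repair}
Given $Z\subseteq K$ and $\beta\in(0,1]$, a polynomial-time procedure \textsc{Repair}$(\cF,Z,\beta)$ finds a subfamily of $\cF$ that covers at least $\beta|Z|$ points of $Z$. It is empty or has weight at most $\beta L$ after one ball is deleted.
\end{lemma}
\begin{proof}
Assign each point of $Z$ to one ball of $\cF$ containing it. Sort the balls by decreasing number of assigned points per unit of weight. A prefix that is assigned a fraction $x<1$ of $Z$ has weight at most $x\,w(\cF)$. Return the shortest prefix that is assigned at least $\beta|Z|$ points.
\end{proof}

\subsection{Main algorithm}\label{sub:alg}
The additional ball in Lemma~\ref{lem:repair} is affordable only because it is small. The big optimal balls are handled in two other ways, each at about twice their radius. If we can sample a point near $B_j^*$, we \emph{capture} $B_j^*$ by one ball around that point. If not, we will find many balls that resemble $B_j^*$ on disjoint sets of points, and we \emph{replace} $B_j^*$ by one or two of them. This is in the spirit of the packing-or-hitting argument behind the sunflower lemma. Set
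\[
\gamma=\frac{\delta}{4q^2L},\qquad \eta=\frac1{16q},\qquad M=\Big\lceil\frac{16q^3}{\gamma}\Big\rceil .
\]

The algorithm guesses the values $\tilde r_j=s\lceil r_j^*/s\rceil$ for $j\le q'$. It maintains the family $\cC$ of capturing balls and the set $J$ of indices of big balls not yet captured. The uncovered part $Y_i$ of class $i$ is split into its core $K_i$ and the rest $U_i$.

For $j\in J$, let $b_{ji}=|B_j^*\cap U_i|$. The \emph{type} of $j$ is the vector $\tau$ in which $\tau_i=0$ if $b_{ji}=0$, and otherwise $\tau_i$ is the integer power of $1-\eta$ with
\[
(1-\eta)^2b_{ji}<\tau_i\le(1-\eta)b_{ji}.
\]
Each coordinate has $O(q\log n)$ possible values, and $(1-2\eta)b_{ji}\le\lceil\tau_i\rceil\le b_{ji}$.

The deterministic procedure \textsc{List}$(j,\tau)$ starts with no reserved points and repeats the following up to $M$ times. It looks for a ball of radius $\tilde r_j$ that contains, for every $i$, at least $\lceil\tau_i\rceil$ unreserved points of $U_i$. If there is none, it stops. Otherwise it appends the ball to the list and reserves for this entry exactly $\lceil\tau_i\rceil$ such points of each $U_i$. The reserved sets of different entries of one list are disjoint.

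Algorithm~\ref{alg:main} describes one trial. To \emph{guess} means to choose uniformly at random among the possible values. A trial that must sample from an empty set is abandoned.

\begin{algorithm}[htbp]
\caption{One trial of the main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\small
\State Guess $\tilde r_1,\dots,\tilde r_{q'}$; set $J\gets[q']$ and $\cC,\cA\gets\emptyset$
\Loop
\For{$i\in[\omega]$}
\State $Y_i\gets P_i\setminus\cov(\cC)$
\State $\cF_i\gets\textsc{Core}(Y_i)$ if $k>q$, and $\cF_i\gets\emptyset$ otherwise
\State $K_i\gets Y_i\cap\cov(\cF_i)$; \ $U_i\gets Y_i\setminus K_i$
\EndFor
\State Guess whether to leave the loop; always leave if $J=\emptyset$
\State Guess $j\in J$, $i\in[\omega]$, and one of the following two actions:
\State \quad (A) sample a ball of $\cF_i$ proportionally to weight, and let $p$ be its center
\State \quad (B) guess $\tau$, run \textsc{List}$(j,\tau)$, and sample a reserved point $p\in U_i$ uniformly
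\State Add $B(p,2\tilde r_j+s)$ to $\cC$ and delete $j$ from $J$
\EndLoop
\For{$j\in J$}
\State Guess $\tau$, run \textsc{List}$(j,\tau)$, guess one or two entries, and add their balls to $\cA$
\EndFor
\State Guess a set $I\subseteq[\omega]$
\State Apply Lemma~\ref{lem:dp} to the $2\omega$ sets $K_i$ and $U_i\setminus\cov(\cA)$, with $(2\Gamma,1,\eps,\gamma/4)$ as $(\Gamma,\sigma,\eps,\delta)$
\For{each family $\cS$ in its output}
\State $\cR\gets\bigcup_{i\in I}\textsc{Repair}(\cF_i,\ K_i\setminus\cov(\cS),\ 2q\gamma)$
\State Record $\cC\cup\cA\cup\cS\cup\cR$ if it is valid and has at most $\min\{2k,k+\omega+\delta k\}$ balls
\EndFor
\end{algorithmic}
\end{algorithm}

The full algorithm runs independent trials and returns the cheapest recorded family.

\subsection{Analysis}\label{sub:ana}
Let $\Lambda=qL/\delta$. Each guessed number has $\Lambda^{O(1)}$ possible values. Assume that the radii $\tilde r_j$ are guessed correctly. A state of the loop is \emph{correct} if $B_j^*\subseteq\cov(\cC)$ for all $j\in[q']\setminus J$; the initial state is correct. A state is \emph{stable} if every $j\in J$ satisfies two conditions:
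\begin{enumerate}
\item[(S1)] for every $i$, the balls of $\cF_i$ that meet $B_j^*$ have total weight at most $\gamma$;
\item[(S2)] for the type $\tau$ of $j$, \textsc{List}$(j,\tau)$ returns $M$ entries.
\end{enumerate}

\begin{lemma}\label{lem:capture}
From a correct state that is not stable, one iteration leads to a correct state with smaller $J$ with probability at least $\Lambda^{-O(\omega)}$.
\end{lemma}
\begin{proof}
Suppose that (S1) fails for $j$ and $i$. Action (A) samples a ball meeting $B_j^*$ with probability at least $\gamma/L$. That ball is small, so its center is within distance $s+2r_j^*$ of every point of $B_j^*$.

Suppose that (S2) fails for $j$. When \textsc{List} stops, the ball of radius $\tilde r_j$ around the center of $B_j^*$ is not eligible. So for some $i$, fewer than $\tau_i\le(1-\eta)b_{ji}$ points of $B_j^*\cap U_i$ are unreserved, and more than $\eta b_{ji}$ are reserved. At most $Mb_{ji}$ points of $U_i$ are reserved in total. Action (B) therefore samples a point of $B_j^*$ with probability at least $\eta/M$.

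In both cases the new ball contains $B_j^*$, and $O(\omega)$ numbers have to be guessed.
\end{proof}

A state with $J=\emptyset$ is stable. Hence the loop ends in a correct stable state with probability at least $\Lambda^{-O(\omega q)}$. Fix such a state, and assume that the types of all $j\in J$ are then guessed correctly.

Let $\cT$ consist of the balls $B_j^*$ with $j>q'$, together with all balls of $\cF_1,\dots,\cF_\omega$ that meet some $B_j^*$ with $j\in J$. By (S1), the added balls have weight at most $\omega q\gamma\le\delta/2$. So $\cT$ is a family of small balls with $w(\cT)\le3$ and
\begin{equation}\label{eq:T}
|\cT|\le k-q'+\delta k/2,\qquad \cost(\cT)\le\sum_{j>q'}r_j^*+\delta\Gamma/2\le2\Gamma.
\end{equation}
Define
\[
\mu_i=|K_i\setminus\cov(\cT)|,\quad a_i=|U_i\cap\cov(\cT)|,\quad b_i=\sum_{j\in J}b_{ji},\quad t_i=\max_{j\in J}b_{ji},
\]
with $t_i=0$ if $J=\emptyset$. We have $a_i\le\mu_i$. For $k>q$ this is Lemma~\ref{lem:core}, and for $k\le q$ the family $\cT$ is empty.

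The captured optimal balls do not meet $Y_i$. A point of $K_i\cap B_j^*$ with $j\in J$ lies in a ball of $\cF_i$, and that ball belongs to $\cT$. So $\cT$ covers every point of $K_i$ that the optimum covers. Consequently the optimum covers at most
\begin{equation}\label{eq:target}
x_i=|K_i|-\mu_i+a_i+b_i
\end{equation}
points of $Y_i$. Since $\cC$ covers $P_i\setminus Y_i$, a family containing $\cC$ is valid if it covers at least $x_i$ points of each $Y_i$.

Call class $i$ \emph{heavy} if $t_i>\gamma\mu_i$, and \emph{light} otherwise. Each class will account for at most one extra ball: a second replacement if it is heavy, and the additional ball of Lemma~\ref{lem:repair} if it is light.

\begin{lemma}\label{lem:replace}
One can choose one or two entries from the list of each $j\in J$ so that the resulting family $\cA$ satisfies
\[
|U_i\cap\cov(\cT\cup\cA)|\ge a_i+b_i+t_i/2\qquad\text{for every heavy class }i,
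\]
and $|\cA|-|J|$ is at most the number of heavy classes.
\end{lemma}
\begin{proof}
For each heavy $i$, select an index $j$ with $b_{ji}=t_i$. Choose two distinct entries from the list of each selected index and one entry from every other list. Make these choices uniformly at random, independently for different lists. At most $2q$ entries are chosen.

Fix a heavy $i$, and let $Z_1,Z_2,\dots$ be the subsets of $U_i$ reserved for the chosen entries. As $b_i\le qt_i$,
\[
\sum_\ell|Z_\ell|\ge(1-2\eta)(b_i+t_i)\ge b_i+t_i-2\eta(q+1)t_i\ge b_i+\tfrac34t_i.
\]
The union of these sets has at least $\sum_\ell|Z_\ell|-e_i$ points outside $\cov(\cT)$, where
\[
e_i=\sum_\ell|Z_\ell\cap\cov(\cT)|+\sum_{\ell<\ell'}|Z_\ell\cap Z_{\ell'}|.
\]
Each $Z_\ell$ is uniform among $M$ disjoint sets of size at most $t_i$. Two sets from the same list are disjoint, and two from different lists are independent. Using $a_i\le\mu_i<t_i/\gamma$, we get
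\[
\mathbb E[e_i]\le\frac{2q\,a_i+2q^2t_i}{M}\le\frac{4q^2t_i}{\gamma M}\le\frac{t_i}{4q}.
\]
Since $\omega\le q$, the sum of $e_i/t_i$ over the heavy classes has expectation at most $1/4$. So some choice has $e_i\le t_i/4$ for all heavy $i$ at once.
\end{proof}

Let $\mathcal E$ be the event that, in addition to the assumptions above, the trial guesses this $\cA$, takes for $I$ the set of light classes, and obtains from Lemma~\ref{lem:dp} a family $\cS$ with the stated guarantees for $\cT$. The family $\cT$ is fixed before that call, and only $O(\omega q)$ numbers are guessed outside the loop. Hence $\Pr[\mathcal E]\ge\Lambda^{-O(\omega q)}$. Let $\cB=\cC\cup\cA\cup\cS\cup\cR$ be the corresponding family.

\begin{lemma}\label{lem:valid}
Conditioned on $\mathcal E$, the family $\cB$ is valid.
\end{lemma}
\begin{proof}
The family $\cT$ covers at most $a_i\le\mu_i$ points of $U_i\setminus\cov(\cA)$. Lemma~\ref{lem:dp} thus gives
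\begin{align}
|K_i\setminus\cov(\cS)|&\le(1+\gamma/4)\mu_i,\label{eq:in}\\
|U_i\cap\cov(\cS\cup\cA)|&\ge|U_i\cap\cov(\cT\cup\cA)|-\gamma\mu_i/4.\label{eq:out}
\end{align}

\textbf{Case 1:} class $i$ is heavy. By~\eqref{eq:in}, \eqref{eq:out} and Lemma~\ref{lem:replace}, $\cS\cup\cA$ covers at least $x_i+t_i/2-\gamma\mu_i/2\ge x_i$ points of $Y_i$.

\textbf{Case 2:} class $i$ is light, so $b_i\le q\gamma\mu_i$. After the repair, the number of uncovered points of $K_i$ is at most
\[
(1-2q\gamma)(1+\gamma/4)\mu_i\le\mu_i-2q\gamma\mu_i+\gamma\mu_i/4.
\]
By~\eqref{eq:out}, at least $a_i-\gamma\mu_i/4$ points of $U_i$ are covered. In total, $\cB$ covers at least $|K_i|-\mu_i+a_i+(2q-\frac12)\gamma\mu_i\ge x_i$ points of $Y_i$.

In both cases the target~\eqref{eq:target} is met.
\end{proof}

\begin{lemma}\label{lem:cost}
Conditioned on $\mathcal E$, we have $|\cB|\le\min\{2k,k+\omega+\delta k\}$ and $\cost(\cB)\le(2+14\eps)\OPT$.
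\end{lemma}
\begin{proof}
By Lemma~\ref{lem:repair}, $\cR$ consists of at most $|I|$ small balls and a family of weight at most $2\omega q\gamma L\le\delta/2$. By Lemma~\ref{lem:replace}, $|\cC|+|\cA|\le q'+\omega-|I|$. Together with $|\cS|\le|\cT|$ and~\eqref{eq:T}, this gives $|\cB|\le k+\omega+\delta k$. If $k>q\ge2\omega$, this is at most $2k$. If $k\le q$, then $\cS$ and $\cR$ are empty and each optimal ball contributes at most two balls, so again $|\cB|\le2k$.

Each big ball is captured or replaced at cost at most $2\tilde r_j+s\le2r_j^*+3s$. Recall that $qs=\eps\Gamma$, $\omega\le q/2$ and $\delta\le\eps$. Therefore
\begin{align*}
\cost(\cC\cup\cA)&\le2\sum_{j\le q'}r_j^*+3\eps\Gamma,\\
\cost(\cS)&\le2\cost(\cT)+2\eps\Gamma\le2\sum_{j>q'}r_j^*+3\eps\Gamma,\\
\cost(\cR)&\le\omega s+\delta\Gamma/2\le\eps\Gamma.
\end{align*}
The sum is at most $2\,\OPT+7\eps\Gamma\le(2+14\eps)\OPT$.
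\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Among $\Lambda^{O(\omega q)}$ trials, the event $\mathcal E$ occurs at least once with probability at least $1/2$. Lemmas~\ref{lem:valid} and~\ref{lem:cost} then give the guarantees. Lemma~\ref{lem:dp} is called with $\sigma=1$, so a trial takes time $\Lambda^{O(\omega)}n^{O(1)}$ with an absolute exponent. Finally, $\Lambda=O(q\log n/\delta)$ and $q\le2\omega e^{1/\eps}$, so~\eqref{eq:log} gives $\Lambda^{O(\omega q)}\le(\omega/\delta)^{\omega^2 2^{O(1/\eps)}}n$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
A 2-CSP instance has $\ell$ variables over an alphabet $\{0,\dots,N-1\}$ and at most $\ell^2$ binary constraints. Satisfiability is W[1]-hard with parameter $\ell$, as it generalizes \textsc{Clique}. We use the Parameterized Inapproximability Hypothesis (PIH) of Lokshtanov et al.~\cite{lrsz} in the following form. For some constant $\zeta_0>0$, no algorithm with running time $f(\ell)N^{O(1)}$ distinguishes satisfiable instances from those in which every assignment satisfies at most a $1-\zeta_0$ fraction of the constraints. Our reductions are deterministic, so they also apply to randomized algorithms under the randomized forms of the hypotheses.

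\begin{theorem}\label{thm:lower}
Assume PIH. Let $\zeta\in(0,1)$, and let $f$ and $h$ be computable functions. No algorithm that returns valid families achieves any of the following:
\begin{enumerate}
\item[(a)] a constant ratio with at most $(2-\zeta)k$ balls, in time $f(k,\omega)\,n^{O(1)}$;
\item[(b)] ratio $2-\zeta$ with at most $h(k,\omega)$ balls, in time $f(k,\omega)\,n^{O(1)}$;
\item[(c)] ratio $2-\zeta$ with at most $k$ balls, in time $(k+m)^{f(k)}n^{O(1)}$.
\end{enumerate}
With $k$ balls in place of $(2-\zeta)k$, part (a) needs only $\mathrm{FPT}\ne\mathrm{W}[1]$.
\end{theorem}
\begin{proof}
We begin with the usual direct product. Fix $t$ with $(1-\zeta_0)^t<\zeta$. A \emph{region} is a $t$-tuple of constraints, and $k\le\ell^{2t}$ is the number of regions. An \emph{option} of a region is an assignment to its variables that satisfies its constraints. Each region has at most $N^{2t}$ options, and we reject if one has none. In a yes-instance, all regions have options that pairwise agree on shared variables. In a no-instance, pairwise agreeing options can be chosen for fewer than $\zeta k$ regions, because they extend to one assignment satisfying all constraints of those regions.

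\textbf{Part (a).} For each region $u$ and option $a$, create a \emph{site} $(u,a)$. Distinct points of a site are at distance $\xi<1/(\rho k)$, where $\rho\ge1$ is the supposed ratio. Points of different sites are at distance $1$. There are two kinds of classes.
\begin{itemize}
\item For each region $u$, a class has one point in each site $(u,a)$. At least one of its points must be covered.
\item For each ordered pair $u\ne v$ and each shared variable $x$, a class has $a(x)$ points in each site $(u,a)$ and $N-b(x)$ points in each site $(v,b)$. At least $N$ of its points must be covered.
\end{itemize}
Thus $\omega\le k+2tk^2$. In a yes-instance, covering the sites of $k$ agreeing options meets all requirements at cost at most $k\xi$. In particular, we may reject if a requirement exceeds the size of its class. On a yes-instance the algorithm returns a family of cost less than $1$.

Conversely, take a valid family of cost less than $1$ with at most $(2-\zeta)k$ balls. Each ball lies in one site, and some site of every region is touched. So at least $\zeta k$ regions have exactly one touched site. For two such sites $(u,a)$ and $(v,b)$ and a shared variable $x$, the requirements give $a(x)\ge b(x)$ and $b(x)\ge a(x)$. These options agree, which is impossible in a no-instance.

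With $k$ balls, take $t=1$. Every region then has exactly one touched site, and the same argument decides satisfiability.

\textbf{Parts (b) and (c).} Write the symbols in base $\beta$. For (b) take $\beta=N$, with one digit. For (c) take $\beta=2$, with $\lceil\log N\rceil$ digits. There is one class with outlier bound $0$, and one class $(u,v,x,e)$ for each ordered pair of distinct regions, shared variable $x$ and digit position $e$. Let $K$ be one more than the number of balls allowed.

Region $u$ contains a \emph{hub} $c_{u,a}$ for each option $a$, and $K$ \emph{anchors}. All these points belong to the class with bound $0$. Each hub is at distance $1$ from the other hubs and the anchors of its region.

The class $(u,v,x,e)$ has $\beta-1$ blocks of $K$ points in region $u$, as many in region $v$, and outlier bound $(\beta-1)K$. Write $a(x)_e$ for digit $e$ of $a(x)$. The hub $c_{u,a}$ is at distance $2$ from the first $a(x)_e$ of these blocks in $u$. The hub $c_{v,b}$ is at distance $2$ from the first $\beta-1-b(x)_e$ of these blocks in $v$. Each hub is at distance $1$ from the remaining blocks of its region.

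All other distances within a region are $2$, and distances between regions are $2k$. This is a metric. In a yes-instance, unit balls around the hubs of agreeing options leave exactly $(\beta-1)K$ outliers in each class $(u,v,x,e)$, so $\OPT\le k$.

Now take a valid family with fewer than $K$ balls and cost less than $2k$. Each ball lies within one region. In each region some ball contains two anchors, so the region costs at least $1$. Call a region \emph{cheap} if it costs less than $2$. In a cheap region that ball has radius in $[1,2)$ and is centered at a hub, and all other balls are singletons.

Let $c_{u,a}$ and $c_{v,b}$ be these hubs for two cheap regions. If $a(x)_e>b(x)_e$ for some shared $x$ and some $e$, their balls miss at least $\beta K$ points of the class $(u,v,x,e)$. Singletons cover fewer than $K$ of them, so the outlier bound is violated. By symmetry, $a$ and $b$ agree. A no-instance therefore has fewer than $\zeta k$ cheap regions, and the cost exceeds $(2-\zeta)k$. So ratio $2-\zeta$ distinguishes the two cases.

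In (b), the numbers $k$, $\omega$ and $K$ are bounded by a computable function of $\ell$. In (c), we have $m=O(k^3\log N)$, so $(k+m)^{f(k)}$ is an FPT factor by~\eqref{eq:log}. In both cases $n$ is at most a computable function of $\ell$ times $N^{O(1)}$. The supposed algorithm would thus contradict PIH.
\end{proof}

\begin{rmk}
The instances of part (a), with opening cost $1/(2k)$ and sufficiently small $\xi$, show that the ratio in Corollary~\ref{cor:open} is also optimal under PIH. Part (a) further shows that the additive term $\omega$ in Theorem~\ref{thm:main} cannot be dropped. We do not know whether the term $\lfloor\delta k\rfloor$ can be dropped while keeping the running time $f(\omega,\eps)\,n^{O(1)}$.
\end{rmk}

\end{document}
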